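# Equivalence and Negation in the Knowledge Compilation Map

Claude

*Autonomous unpublished manuscript*

## Abstract

The only entries of the knowledge compilation map that remain open concern equivalence testing for FBDD, d-DNNF and sd-DNNF. From the recent superpolynomial lower bound on arithmetic circuits for the permanent, we derive a deterministic equivalence test for all three languages. It runs in time $2^{2^{O((\log s)^{3/4})}}=2^{s^{o(1)}}$ on sentences of size $s$. The test also covers d-D, the extension of d-DNNF by negation nodes. Without using the permanent, we also exhibit a monotone DNF of size $O(n)$ that requires d-D size at least $2^{\Omega(n/(k+1))}-1$ when negations are nested to depth at most $k$. We obtain neither a polytime equivalence test nor an exponential bound for unrestricted negation.

## 1. Introduction

Knowledge compilation translates a propositional theory, once, into a language in which later queries are cheap. Darwiche and Marquis (2002) compared such languages in three tables, recording their succinctness, their polytime queries and their polytime transformations. Each table contained question marks.

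Two of the tables are now complete. Bova, Capelli, Mengel, and Slivovsky (2016) and Čepek and Chromý (2020) settled the entries involving PI. An exponential separation of IP from d-DNNF appears in *New Compilation Lower Bounds for Lineages* (2026). Arenas, Broadrick, Liew, and Van den Broeck (2026) proved that negating a d-DNNF can increase its size exponentially. The language d-D, which admits negation nodes, is therefore strictly more succinct than d-DNNF. For this larger language, van Bremen and Pote (2026) proved a lower bound of $n^{\Omega((\log n)^{1/3})}$ on the size needed for a polysize DNF. Their proof uses a new lower bound for the permanent (Claude, 2026).

The table of queries still has three question marks, all in the column for equivalence. Randomized polytime tests are known for FBDD (Blum, Chandra, & Wegman, 1980) and d-DNNF (Darwiche & Huang, 2002). Deterministic polytime tests are known for ordered or structured inputs, such as an FBDD against an OBDD (Fortune, Hopcroft, & Schmidt, 1978) or two tree decision diagrams (Berkholz, Micun, & Razgon, 2026). For the related problem of identity testing for set-multilinear circuits, Chukhin, Gajulapalli, Golovnev, and Mihajlin (2026) reduce the exponent of exhaustive search by a constant factor.

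Our main result is a deterministic equivalence test with running time $2^{s^{o(1)}}$ for arbitrary d-D sentences, and hence for all three open entries. Its correctness rests on the permanent bound. We know of no earlier statement of such a running time, even for FBDD. The method is that of Kabanets and Impagliazzo (2004). Our contribution is its application to the map, with an explicit bound and a complete proof from the quoted result.

Our second result concerns succinctness and does not use the permanent. We raise the separation of IP from d-D to $2^{\Omega(n)}$, provided that the d-D nests negations to constant depth, or has at most $\epsilon n$ negation nodes for a small constant $\epsilon>0$. Our bound exceeds that of van Bremen and Pote for every nesting depth $o(n/(\log n)^{4/3})$.

Section 2 defines the languages. Section 3 treats succinctness and Section 4 treats equivalence. Section 5 lists what remains open. All proofs are in Appendix A.

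## 2. The d-D Language

The following language goes back to Wachter and Haenni (2006). We write $\mathit{Vars}(N)$ for the set of variables at or below a node $N$. Logarithms are in base 2.

**Definition 2.1** *A sentence in* d-D *is a rooted DAG whose leaves are labeled with constants or literals. Its internal nodes are and-nodes, or-nodes and negation nodes, the last having one child each. Two conditions must hold:*

- **Decomposability:** *the children of an and-node have pairwise disjoint sets of variables.*
- **Determinism:** *the children of an or-node are pairwise inconsistent.*

*The size* $|\Sigma|$ *of a sentence* $\Sigma$ *is its number of edges.*

The sentences without negation nodes form d-DNNF, which contains sd-DNNF and FBDD. A sentence in IP is the disjunction of all prime implicants of a function. A sentence in PI is the conjunction of all its prime implicates.

**Definition 2.2** *In a sentence over* $X_1,\dots,X_n$*, a node* $N$ *is* wide *if* $|\mathit{Vars}(N)|>2n/3$*, and* narrow *otherwise. The* wide negation depth *of the sentence is the largest number of wide negation nodes on one directed path.*

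**Definition 2.3** *For* $w\in[0,1]^n$*, let* $\Pr_w(\Sigma)$ *be the probability that* $\Sigma$ *is true when the variables are independent and* $X_i$ *is true with probability* $w_i$*.*

## 3. On the Succinctness of Sentences with Negation

A single negation node can save an exponential amount of space (Arenas et al., 2026). The next proposition shows that negation cannot give polysize representations of all DNFs unless it is nested very deeply.

**Proposition 3.1** *There is a constant* $\gamma>0$ *with the following property. For every sufficiently large even* $n$*, there is a monotone sentence* $\Delta_n$ *in* IP *over* $X_1,\dots,X_n$*, with size* $O(n)$ *and terms of bounded length, such that*

$$|\Sigma|+1\ \ge\ \max\left(2^{\gamma n/(k+1)},\ 2^{\gamma n-t}\right)$$

*for every* d-D *sentence* $\Sigma$ *over these variables that is equivalent to* $\Delta_n$ *or to* $\neg\Delta_n$*. Here* $k$ *is the wide negation depth of* $\Sigma$*, and* $t$ *is its number of wide negation nodes.*

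Narrow negation nodes are not restricted. Since $\neg\Delta_n$ has a PI sentence of size $O(n)$, the proposition applies to PI as well. Table 1 lists some consequences. The first two are optimal up to the constant in the exponent, because every function of $n$ variables has a decision tree of size $O(2^n)$.

| Restriction on the d-D sentence | Size needed for $\Delta_n$ |
|---|---|
| $k=O(1)$ | $2^{\Theta(n)}$ |
| $t\le\gamma n/2$ | $2^{\Theta(n)}$ |
| $k\le n^{1-\epsilon}$, for fixed $0<\epsilon<1$ | $2^{\Omega(n^{\epsilon})}$ |
| $k=o(n/\log n)$ | superpolynomial |

Table 1: Consequences of Proposition 3.1.

An exponential separation was already known for sentences without negation nodes, so the new content is the treatment of negation. The proof uses several familiar tools:

- the expansion of a circuit into balanced products (Raz & Yehudayoff, 2011; Bova et al., 2016);
- the low discrepancy of quadratic forms on expanders (Hayes, 2011; Chattopadhyay, Datta, Ghosal, & Mukhopadhyay, 2022);
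- slice functions (Berkowitz, 1982).

## 4. Querying for Equivalence

For a polynomial $P$ over $\mathbb Q$, let $L(P)$ be the least number of gates, inputs included, in an arithmetic circuit for $P$. Such a circuit has binary addition and multiplication gates and may use arbitrary rational constants. Let $\mathrm{perm}_m$ be the permanent of an $m\times m$ matrix of variables. We rely on the following result, which its source proves over every field.

**Permanent bound** (Claude, 2026, Theorem 1.1). *There are constants* $c_0>0$ *and* $m_0$ *such that*

$$L(\mathrm{perm}_m)>m^{c_0(\log m)^{1/3}}\qquad\text{for all } m\ge m_0. \tag{1}$$

We take this statement from van Bremen and Pote (2026, inequality (1)), and we have not re-examined its proof.

**Proposition 4.1** *The permanent bound (1) implies that a deterministic algorithm decides the equivalence of two* d-D *sentences of size at most* $s$ *in time*

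$$2^{2^{O((\log s)^{3/4})}}$$

*and polynomial space. If the sentences are not equivalent, the algorithm returns an assignment on which they differ. The same holds for* FBDD*,* d-DNNF *and* sd-DNNF*.*

As usual for queries in the map, the inputs are assumed to belong to the language. The running time is below $2^{s^\epsilon}$ for every fixed $\epsilon>0$ and all large $s$.

The algorithm enumerates a list of probability vectors $w$ that depends only on $s$, and compares $\Pr_w(\Sigma)$ with $\Pr_w(\Phi)$ for each of them. The entries of $w$ are permanents of small matrices that share few entries, as in the generator of Nisan and Wigderson (1994) and its algebraic form (Kabanets & Impagliazzo, 2004). If two inequivalent sentences passed every comparison, they would yield a circuit for the permanent that violates (1). The general form of this argument needs polynomial factorization. Here decomposability makes all the relevant polynomials multilinear, so one division suffices.

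Proposition 4.1 also constrains how the three question marks can be resolved. Every negative entry in the original table of queries comes from a hardness proof. Given (1), a proof of coNP-hardness for any of the three open entries would give a deterministic algorithm for satisfiability that runs in time $2^{N^{o(1)}}$ on formulas of size $N$.

## 5. Conclusion

Given the permanent bound, each remaining open query of the knowledge compilation map has a deterministic subexponential algorithm. Independently of that bound, a linear-size DNF can require exponential d-D size when negations are few or shallowly nested.

Two questions remain open. The first is whether equivalence can be tested in polytime. Stronger permanent bounds would speed up our test through Lemma A.6, and a bound of $2^{m^{\Omega(1)}}$ would make it quasipolynomial. The second is whether some DNF requires exponential d-D size with no restriction on negation.

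## Appendix A. Proofs

Lemmas A.1–A.3 are used for Proposition 3.1, and Lemmas A.4–A.6 for Proposition 4.1. None of the lemmas depends on (1). We write $f_N$ for the $0/1$-valued function computed by a node or sentence $N$.

A partition $(U,V)$ of $n$ variables is *balanced* if both parts have at least $n/3$ elements. A *balanced product* is a function $A(x_U)B(x_V)$, where $(U,V)$ is balanced and $A,B$ are $0/1$-valued.

**Lemma A.1** *Let* $n\ge2$*. A product of* $0/1$*-valued functions on pairwise disjoint sets of at most* $2n/3$ *variables each is a balanced product.*

**Proof:** Add a singleton set for each unused variable. If some set has at least $n/3$ elements, take it as $U$. Otherwise, add sets to $U$ one at a time until $|U|\ge n/3$, at which point $|U|<2n/3$. In both cases, $U$ and its complement form a balanced partition that splits no set. □

**Lemma A.2** *Let* $\Sigma$ *be a* d-D *sentence over* $n\ge2$ *variables, with* $t$ *wide negation nodes and wide negation depth* $k$*. Put* $\nu=\min(2^t,(t+1)^k)$*. Then* $f_\Sigma$ *is a sum of at most* $(4|\Sigma|+3)\nu$ *balanced products with coefficients* $\pm1$*.*

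**Proof:** Replace each node that has more than two children by a binary tree of nodes of the same kind. This preserves decomposability, determinism, $k$ and $t$. It leaves $S\le2|\Sigma|+1$ nodes. All leaves are narrow. If the root is narrow, Lemma A.1 finishes the proof, so assume that it is wide.

For a wide node $N$ other than a negation node, define $\tau_N$ as follows:

- If $N$ is an or-node, $\tau_N$ is the sum of the functions of its narrow children.
- If $N$ is an and-node with no wide child, $\tau_N=f_N$.
- If $N$ is an and-node with a wide child, $\tau_N=0$.

Thus $0\le\tau_N\le f_N$. Moreover, $\tau_N$ is a sum of at most two terms. Each term is a product of $0/1$-valued functions on disjoint subsets of $\mathit{Vars}(N)$ that have size at most $2n/3$.

Let $M$ and $N$ be wide. Call a path from $M$ to $N$ *plain* if it contains no negation node, except possibly $N$. Its *weight* is the product of the functions of the children that it does not follow at and-nodes before $N$. Let $c_{M,N}$ be the total weight of all plain paths from $M$ to $N$. In particular, $c_{M,M}=1$. By decomposability, $c_{M,N}$ does not depend on $\mathit{Vars}(N)$.

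We claim that $c_{M,N}$ is $0/1$-valued whenever $N$ is consistent. Suppose that some assignment gives weight 1 to two distinct plain paths. Change its values on $\mathit{Vars}(N)$ so that it satisfies $N$. The weights do not change, so every node on either path is now true. Consider the first node at which the paths take different edges. Both edges lead to wide nodes, and any two wide nodes share a variable, so this node is not an and-node. It is therefore an or-node with two true children. This contradicts determinism and proves the claim.

Induction on the height of $M$ gives

$$f_M=\sum_{N\text{ not a negation}}c_{M,N}\,\tau_N\ +\sum_{N\text{ a negation}}c_{M,N}\,f_N, \tag{2}$$

where both sums range over wide nodes. Inconsistent nodes contribute zero, so we omit them. All remaining coefficients are $0/1$-valued.

Apply (2) at the root. For each negation node $N$ in the second sum, with child $N'$, substitute $f_N=1-f_{N'}$. The node $N'$ is wide, so we can apply (2) to it. Continue in this way until no negation node remains.

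Group the resulting terms by the sequence $N_1,\dots,N_j$ of negation nodes that were expanded to reach them, where $j\ge0$. These nodes lie in this order on one path. Hence $j\le k$, and the sequence is determined by its set of nodes. There are therefore at most $\nu$ sequences.

Each sequence contributes at most $2S$ terms from the functions $\tau_N$. Such a term is, up to sign, a term of $\tau_N$ multiplied by a product of coefficients. This product is $0/1$-valued and depends only on the variables outside $\mathit{Vars}(N)$, which number fewer than $n/3$. A nonempty sequence contributes one more term, from the constant in $1-f_{N_j'}$. Up to sign, that term is a $0/1$-valued function of the variables outside $\mathit{Vars}(N_j)$.

By Lemma A.1, every term is a balanced product up to sign. The number of terms is at most $(2S+1)\nu\le(4|\Sigma|+3)\nu$. □

**Lemma A.3** *Let* $(U,V)$ *partition the vertices of a simple graph of maximum degree 3, with* $e$ *edges between the parts. Let* $q(x)=\sum x_ux_v \bmod 2$*, summed over all edges* $\{u,v\}$*. For complex-valued functions* $A,B$ *of modulus at most 1 and a uniformly random assignment* $x$*,*

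$$\left|\,\mathbb E\big[A(x_U)B(x_V)(-1)^{q(x)}\big]\right|\le2^{-e/18}.$$

**Proof:** Let $H$ be the $U\times V$ adjacency matrix, and let $\rho$ be its rank over $\mathbb F_2$. Choose $\rho$ rows that span its row space. Every nonzero column is nonzero in one of these rows, so there are at most $3\rho$ nonzero columns. Hence $e\le9\rho$.

Absorb the signs of the edges inside $U$ into $A$, and those of the edges inside $V$ into $B$. The remaining sign is $(-1)^{y^THz}$, where $y=x_U$ and $z=x_V$. By the Cauchy–Schwarz inequality, the squared modulus of the expectation is at most

$$\mathbb E_y\left|\mathbb E_z\,B(z)(-1)^{y^THz}\right|^2=\mathbb E_{z,z'}\left[B(z)\overline{B(z')}\,\mathbf 1[Hz=Hz']\right]\le2^{-\rho}.\qquad\Box$$

The next lemma is the arithmetization on which the randomized equivalence tests are based.

**Lemma A.4** *For each* d-D *sentence* $\Sigma$ *over* $X_1,\dots,X_n$*, there is a multilinear polynomial* $P_\Sigma$ *with integer coefficients such that* $L(P_\Sigma)=O(|\Sigma|+1)$ *and* $P_\Sigma(w)=\Pr_w(\Sigma)$ *on* $[0,1]^n$*. Moreover,* $\Sigma\equiv\Phi$ *iff* $P_\Sigma=P_\Phi$*.*

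**Proof:** Map *true*, *false*, $X_i$ and $\neg X_i$ to $1$, $0$, $x_i$ and $1-x_i$. Map and-nodes to products, or-nodes to sums, and negation nodes to the operation $P\mapsto1-P$.

By induction, the polynomial $P_N$ of a node $N$ mentions only $\mathit{Vars}(N)$. It is multilinear by decomposability, and it agrees with $f_N$ on $\{0,1\}^n$ by determinism. A multilinear polynomial is determined by its values on $\{0,1\}^n$, and $\Pr_w(\Sigma)$ is multilinear in $w$. The claims follow. □

**Lemma A.5** (Strassen, 1973) *Let* $A,B,Q$ *be polynomials over* $\mathbb Q$ *in* $v$ *variables, with* $A+QB=0$*,* $B\ne0$ *and* $\deg Q\le m$*, where* $m\ge1$*. Then*

$$L(Q)=O\big(m^2(L(A)+L(B)+v+m)\big).$$

**Proof:** Translating the variables costs $O(v)$ gates, so we may assume that $\beta=B(0)\ne0$. The polynomial $E=1-B/\beta$ has no constant term, and $Q(1-E)=-A/\beta$. Therefore

$$Q-QE^{m+1}=-\frac A\beta\,(1+E+\dots+E^m).$$

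Every monomial of $QE^{m+1}$ has degree greater than $m$. So $Q$ is the part of the right-hand side that has degree at most $m$.

The right-hand side has a circuit with $O(L(A)+L(B)+v+m)$ gates. Replace each gate by its homogeneous components of degrees $0,\dots,m$, at a cost of $O(m^2)$ gates for each original gate. Adding the components of the output gives $Q$. □

We now define the generator for integers $n,m\ge2$. Let $p$ be the least prime with $p\ge m^2$, so that $p\le2m^2$. Introduce variables $y_{a,b}$ for $0\le a<m^2$ and $b\in\mathbb F_p$. There are at most $2m^4$ of them.

Let $d$ be the least integer with $p^d\ge n$. Let $\pi_1,\dots,\pi_n$ be the first $n$ polynomials over $\mathbb F_p$ of degree less than $d$, in lexicographic order. Put

$$Y_i=\{y_{a,\pi_i(a)}:0\le a<m^2\}.$$

Arrange $Y_i$ in an $m\times m$ matrix by increasing $a$, and let $g_i$ be the permanent of this matrix. Two distinct polynomials $\pi_i,\pi_j$ agree at no more than $d-1$ points. Hence, for $i\ne j$,

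$$2^{|Y_i\cap Y_j|}\le p^{d-1}<n. \tag{3}$$

**Lemma A.6** (after Kabanets & Impagliazzo, 2004) *If* $P\in\mathbb Q[x_1,\dots,x_n]$ *is nonzero and multilinear, and* $P(g_1,\dots,g_n)=0$*, then*

$$L(\mathrm{perm}_m)=O\big(m^2(L(P)+n^2+m^2)\big).$$

**Proof:** Let $P_i=P(g_1,\dots,g_i,x_{i+1},\dots,x_n)$. Since $P_0\ne0$ and $P_n=0$, there is an $i$ with $P_{i-1}\ne0$ and $P_i=0$. By multilinearity, $P_{i-1}=A+x_iB$, where $A$ and $B$ do not mention $x_i$. Then $A+g_iB=0$. If $B$ were zero, then $A$ and $P_{i-1}$ would be zero too. Hence $B\ne0$.

Assign rational values to the variables of $A$ and $B$ outside $Y_i$, in such a way that $B$ remains nonzero. This is possible because $\mathbb Q$ is infinite. The resulting polynomials $A',B'$ in the variables $Y_i$ satisfy $A'+g_iB'=0$ and $B'\ne0$.

Under this assignment, extended arbitrarily to all $y$-variables outside $Y_i$, each $g_j$ with $j<i$ becomes a multilinear polynomial in $Y_i\cap Y_j$. Expanding it one variable at a time gives a circuit with $O(n)$ gates, by (3). We obtain $A'$ and $A'+B'$ by feeding these circuits into a circuit for $P$, with $x_i$ set to 0 and to 1 respectively. Thus $L(A')+L(B')=O(L(P)+n^2)$.

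Lemma A.5, with $Q=g_i$ and $v=m^2$, completes the proof. □

### Proof of Proposition 3.1

The proof has three steps. We construct $\Delta_n$, find a linear functional that is large on $\neg\Delta_n$ and small on balanced products, and then apply Lemma A.2.

**The sentence.** There is a constant $\eta>0$ such that, for all large even $n$, some simple 3-regular graph on $\{1,\dots,n\}$ has at least $\eta|U|$ edges leaving every set $U$ of at most $n/2$ vertices (Bollobás, 1988). Fix such a graph and put $\delta=\eta/54$. Choose a constant integer $b$ with

$$\frac2b\log(4b+2)\le\frac\delta2.$$

For $n\ge2b$, we can partition the $3n/2$ edges into $r\le2n/b$ groups of at most $b$ edges each. Let $V_j$ be the set of endpoints of the edges in group $j$, so that $|V_j|\le2b$. Define

$$\sigma_j(x)=\sum_{v\in V_j}x_v,\qquad q_j(x)=\sum_{\{u,v\}\text{ in group }j}x_ux_v\ \bmod 2.$$

The tuple $(\sigma_j(x),q_j(x))_{j\le r}$ takes at most $(4b+2)^r\le2^{\delta n/2}$ values. Fix a value $(\sigma_j^*,q_j^*)_{j\le r}$ that it takes on at least a fraction $2^{-\delta n/2}$ of all assignments.

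Let $\alpha_j$ be the function that is true exactly when

$$\sigma_j(x)>\sigma_j^*,\qquad\text{or}\qquad \sigma_j(x)=\sigma_j^*\ \text{ and }\ q_j(x)\ne q_j^*.$$

This function is monotone: if it is true and a variable of $V_j$ is raised from 0 to 1, then $\sigma_j>\sigma_j^*$ afterwards. It depends on at most $2b$ variables, so it is a disjunction of at most $2^{2b}$ positive terms of length at most $2b$.

Let $\Delta_n$ be the disjunction of these terms over all $j$, with duplicate and subsumed terms removed. The remaining terms are exactly the prime implicants of the monotone function $\bigvee_j\alpha_j$. So $\Delta_n$ belongs to IP and has size $O(n)$.

**The functional.** Let $W$ be the set of assignments with $\sigma_j(x)=\sigma_j^*$ for all $j$. Put $q=\sum_jq_j$ and $q^*=\sum_jq_j^*$, both modulo 2. For a function $h$ on $\{0,1\}^n$, define

$$\psi(h)=\mathbb E\left[h(x)\,\mathbf 1_W(x)\,(-1)^{q(x)+q^*}\right].$$

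An assignment in $W$ falsifies $\Delta_n$ exactly when $q_j(x)=q_j^*$ for all $j$. The sign in $\psi$ is then positive. Hence

$$\psi(1-f_{\Delta_n})\ge2^{-\delta n/2}. \tag{4}$$

Now let $\omega$ be a primitive $(2b+1)$-th root of unity, and let $\theta$ be uniform in $\{0,\dots,2b\}^r$. Since $|\sigma_j(x)-\sigma_j^*|\le2b$, we have

$$\mathbf 1_W(x)=\mathbb E_\theta\prod_{j\le r}\omega^{\theta_j(\sigma_j(x)-\sigma_j^*)}.$$

For fixed $\theta$, this product factors into functions of single variables, each of modulus 1. These factors can be absorbed into the two sides of any balanced product $R$. A balanced partition cuts at least $\eta n/3$ edges. Applying Lemma A.3 for each $\theta$ and averaging therefore gives

$$|\psi(R)|\le2^{-\eta n/54}=2^{-\delta n}. \tag{5}$$

**The bound.** Let $\Sigma$ be equivalent to $\Delta_n$ or to $\neg\Delta_n$. Then $1-f_{\Delta_n}$ equals $1-f_\Sigma$ or $f_\Sigma$. The constant 1 is a balanced product. By Lemma A.2, the function $1-f_{\Delta_n}$ is thus a signed sum of at most $4(|\Sigma|+1)\nu$ balanced products. Inequalities (4) and (5) give

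$$4(|\Sigma|+1)\,\nu\ge2^{\delta n/2}.$$

Put $\gamma=\delta/4$. For large $n$, we obtain $(|\Sigma|+1)\nu\ge2^{\gamma n}$. We have $\nu\le2^t$. We also have $\nu\le(|\Sigma|+1)^k$, because $t\le|\Sigma|$. These give the two stated bounds. □

### Proof of Proposition 4.1

Each input sentence has at most $s+1$ nodes. After replacing $s$ by $2s+2$ and renaming variables, we may assume that $\Sigma$ and $\Phi$ have size at most $s$ and are over $X_1,\dots,X_s$.

Let $P=P_\Sigma-P_\Phi$. By Lemma A.4, $P$ is multilinear, $L(P)=O(s)$, and $P=0$ exactly when $\Sigma\equiv\Phi$.

**Parameters.** Fix an integer $C$ with $c_0C^{4/3}\ge5$. Let $\mu$ be the least positive integer with $\mu^4\ge\lceil\log s\rceil^3$. Put

$$m=2^{C\mu}=2^{O((\log s)^{3/4})}.$$

For large $s$ we have $m_0\le m\le s$, and (1) gives

$$L(\mathrm{perm}_m)>2^{c_0(C\mu)^{4/3}}\ge s^5. \tag{6}$$

Take the generator $g_1,\dots,g_s$ with parameters $n=s$ and $m$. If $P\ne0$ and $P(g_1,\dots,g_s)=0$, then Lemma A.6 gives $L(\mathrm{perm}_m)=O(s^4)$. This contradicts (6) once $s$ exceeds an absolute constant. Smaller inputs are handled by truth tables. For all other inputs,

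$$\Sigma\equiv\Phi\quad\text{iff}\quad P(g_1,\dots,g_s)=0.$$

**The test.** Since $P$ and all the $g_i$ are multilinear, $P(g_1,\dots,g_s)$ has degree at most $s$ in each variable. It is therefore zero exactly when it vanishes on the grid in which every $y_{a,b}$ ranges over the $s+1$ values

$$0,\ \frac1{sm},\ \frac2{sm},\ \dots,\ \frac s{sm}.$$

At a grid point $y$, every matrix entry lies in $[0,1/m]$. Hence $0\le g_i(y)\le m!/m^m\le1$, and $w=(g_1(y),\dots,g_s(y))$ is a vector of probabilities. The algorithm enumerates the grid. It reports equivalence exactly when $\Pr_w(\Sigma)=\Pr_w(\Phi)$ at every point.

**Cost.** The grid has at most $(s+1)^{2m^4}$ points. Each permanent is computed by enumerating its $m!$ permutations, and each $w_i$ is an integer multiple of $(sm)^{-m}$.

The two probabilities are computed bottom-up, as in Lemma A.4. The polynomial of each node is multilinear with integer coefficients, so its value at $w$ is an integer multiple of $(sm)^{-ms}$ in $[0,1]$. The same holds for the partial sums and partial products at a node. All numbers therefore have polynomially many bits.

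Since $m\le s$, the space used is polynomial. The total time is

$$(s+1)^{2m^4}\cdot m!\cdot s^{O(1)}=2^{2^{O((\log s)^{3/4})}}.$$

**A distinguishing assignment.** Suppose that the algorithm finds $w$ with $P(w)\ne0$. By multilinearity,

$$P(w)=(1-w_1)\,P(0,w_2,\dots,w_s)+w_1\,P(1,w_2,\dots,w_s).$$

One of the two values of $P$ on the right is nonzero, and we replace $w_1$ by the corresponding bit. Repeating this for each coordinate takes polynomial time. It ends at a Boolean point where $P$ is nonzero, so $\Sigma$ and $\Phi$ differ there. □

## References

Arenas, M., Broadrick, O., Liew, V., & Van den Broeck, G. (2026). d-DNNF is not polynomially closed under negation. arXiv:2612.32138.

Berkholz, C., Micun, M., & Razgon, I. (2026). Restructuring tree decision diagrams. arXiv:2609.21842.

Berkowitz, S. (1982). On some relationships between monotone and non-monotone circuit complexity. Tech. rep., University of Toronto.

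Blum, M., Chandra, A. K., & Wegman, M. N. (1980). Equivalence of free Boolean graphs can be decided probabilistically in polynomial time. *Information Processing Letters*, 10(2), 80–82.

Bollobás, B. (1988). The isoperimetric number of random regular graphs. *European Journal of Combinatorics*, 9(3), 241–244.

Bova, S., Capelli, F., Mengel, S., & Slivovsky, F. (2016). Knowledge compilation meets communication complexity. In *Proc. IJCAI*.

Čepek, O., & Chromý, M. (2020). Switch-list representations in a knowledge compilation map. In *Proc. IJCAI*, pp. 1651–1657.

Chattopadhyay, A., Datta, R., Ghosal, U., & Mukhopadhyay, P. (2022). Monotone complexity of spanning tree polynomial re-visited. In *Proc. ITCS*.

Chukhin, N., Gajulapalli, K., Golovnev, A., & Mihajlin, I. (2026). A little derandomization goes a long way: Unconditional circuit lower bounds using low-degree PIT. arXiv:2611.07972.

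Claude (2026). VP ≠ VNP over every field. Anthropic formal-math repository.

Darwiche, A., & Huang, J. (2002). Testing equivalence probabilistically. Tech. rep., Computer Science Department, UCLA.

Darwiche, A., & Marquis, P. (2002). A knowledge compilation map. *Journal of Artificial Intelligence Research*, 17, 229–264.

Fortune, S., Hopcroft, J., & Schmidt, E. M. (1978). The complexity of equivalence and containment for free single variable program schemes. In *Proc. ICALP*.

Hayes, T. P. (2011). Separating the k-party communication complexity hierarchy: An application of the Zarankiewicz problem. *Discrete Mathematics and Theoretical Computer Science*, 13(4).

Kabanets, V., & Impagliazzo, R. (2004). Derandomizing polynomial identity tests means proving circuit lower bounds. *Computational Complexity*, 13, 1–46.

*New Compilation Lower Bounds for Lineages* (2026). arXiv:2612.18629.

Nisan, N., & Wigderson, A. (1994). Hardness vs randomness. *Journal of Computer and System Sciences*, 49(2), 149–167.

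Raz, R., & Yehudayoff, A. (2011). Multilinear formulas, maximal-partition discrepancy and mixed-sources extractors. *Journal of Computer and System Sciences*, 77(1), 167–190.

Strassen, V. (1973). Vermeidung von Divisionen. *Journal für die reine und angewandte Mathematik*, 264, 184–202.

van Bremen, T., & Pote, Y. (2026). DNFs and d-Ds are superpolynomially separated. arXiv:2612.05167.

Wachter, M., & Haenni, R. (2006). Propositional DAGs: A new graph-based language for representing Boolean functions. In *Proc. KR*.
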